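# Robust Intervention in Networks: A Proof without the Minimax Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, elementary proof of the main theorem of Jeong, Lim, and Shin (2026). In their model, a decision maker (DM) with quadratic loss knows the mean and variance of every link in a network, and an adversarial Nature picks the correlations. Suppose that the mean influence matrix has full rank and that the robust intervention has no zero entries. The theorem states that the game has a saddle point, that both players' optimal choices are unique, and that each receiver's worst-case covariance matrix has rank at most one. The original proof rests on Sion's minimax theorem. Ours rests on the fact that Nature's best response is constant near the robust intervention, so that the DM is minimizing a single convex quadratic. Assuming full rank alone, we also express a worst-case covariance matrix explicitly in terms of the robust intervention.

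**Keywords:** robust intervention; network uncertainty; saddle point; worst-case covariance; elementary proof

## 1 Introduction

A planner who sends vaccines or liquidity through a network often knows more about each link than about how the links move together. Jeong, Lim, and Shin (2026), henceforth JLS, model this situation as a zero-sum game. A decision maker (DM) with quadratic loss chooses an intervention, and Nature chooses the most harmful correlations compatible with the known means and variances.

Their main theorem has two hypotheses: the mean influence matrix has full rank, and the robust intervention has no zero entries. It concludes that the game has a saddle point and that the robust intervention and the worst-case scenario are unique. It also shows that Nature perfectly correlates the links into each receiver, with signs copied from the intervention. JLS first obtain the saddle point from the minimax theorem of Sion (1958), then prove uniqueness by a separate convexity argument, and finally compute Nature's best response.

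This paper shows that the last computation makes the first two arguments unnecessary. Nature's best response depends only on the signs of the intervention, and a small change in a vector with no zero entries leaves its signs intact. Near her optimum, the DM therefore faces a *fixed* covariance matrix. Her loss against that matrix is a strictly convex quadratic, so her local optimum is its unique global optimum. Duality and both uniqueness claims then follow from two lines of inequalities (Theorem 1).

The complete proof takes three short steps in Appendix B. It uses the Cauchy–Schwarz inequality, the existence of a minimum of a continuous coercive function, and the vanishing of the gradient at a local minimum. It uses no minimax, separation, or fixed-point theorem, and it needs neither convexity nor compactness of the uncertainty set.

Our proof uses the no-zero-entry hypothesis to obtain duality, whereas the original proof does not. To show that no generality is lost, we also prove duality under full rank alone, by exhibiting Nature's strategy (Proposition 1). Theorem 1 does not depend on this supplement.

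### 1.1 Related Literature

The paper draws on three lines of work: network interventions, worst-case risk, and saddle-point arguments.

**Intervention in networks.** Galeotti et al. (2020) study optimal targeting in a known network. Cianfanelli et al. (2026) let an adversary choose the covariance of shocks under a weighted variance budget, and also find a rank-1 worst case. The closest work is JLS, to whom the model and Theorem 1 are due. The only earlier proofs we know are theirs: the 2026 version invokes Sion's theorem, and the February 2025 version appeals to von Neumann's duality. Our Step 1 is their entrywise bound without the rescaling to correlation matrices. They also note that Nature's response depends only on signs, and they use this for computation and comparative statics. Our contribution is to derive duality and uniqueness from it.

**Worst-case risk.** Lobo and Boyd (2000) maximize portfolio variance over sets of covariance matrices. When only the variances are known, the worst case is the standard equality case of the triangle inequality for standard deviations. Xu et al. (2010) show that a sign-aligned, rank-1 perturbation turns robust regression into a weighted $\ell^1$-penalized problem, much as in our equation (B.2). The numbers $t_j$ in Proposition 1 are analogues of the subgradients in the optimality conditions for the lasso (e.g., Osborne et al., 2000).

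**Saddle points.** The idea that a minimax solution is stationary against a unique worst case is classical (Danskin, 1967). Thoma et al. (2026) give a recent result in this spirit under a Lipschitz-type condition on best responses. Here the best response is locally constant, so no envelope theorem is needed. Pham et al. (2018) obtain a saddle point under correlation ambiguity from the other side, by solving Nature's problem first. Minimax theorems also have elementary proofs (e.g., Calder, 2025). Our proof of Theorem 1 does not reproduce one, as it never takes a convex combination of Nature's strategies.

## 2 Model

### 2.1 Environment and Robust Objective

**Notation.** Let $N=\{1,\dots,n\}$. We write $\langle \mathbf a,\mathbf b\rangle$ for the inner product and $\mathbf a\otimes\mathbf b=\mathbf a\mathbf b^{\mathsf T}$. For a symmetric matrix, $\succeq 0$ and $\succ0$ mean positive semi-definite and positive definite. The sign function is $s(a)=1$ for $a\ge0$ and $s(a)=-1$ for $a<0$.

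**Network and information.** The network is a random $n\times n$ matrix $\mathbf G$, and an intervention $\mathbf x\in\mathbb R^n$ produces the outcome $\mathbf G\mathbf x$. The link $\mathbf G_{ij}$ has known mean $m_{ij}$ and known standard deviation $v_{ij}\ge0$. Let $\Pi$ be the set of distributions of $\mathbf G$ with these moments.

**Robust objective.** Given a target $\mathbf z$, a reference allocation $\mathbf x^0$, and a cost matrix $\mathbf C\succeq0$, the DM solves

$$\min_{\mathbf x\in\mathbb R^n}\ \max_{\pi\in\Pi}\ \frac12\Big(\mathrm E_\pi\|\mathbf G\mathbf x-\mathbf z\|^2+\langle \mathbf x-\mathbf x^0,\mathbf C(\mathbf x-\mathbf x^0)\rangle\Big).\tag{1}$$

A solution is called a *robust intervention*. Put $\mathbf m_i=(m_{i1},\dots,m_{in})^{\mathsf T}$ and

$$\mathbf M=\sum_{i\in N}\mathbf m_i\otimes\mathbf m_i,\qquad \psi=\sum_{i\in N}z_i\mathbf m_i,\qquad \psi^0=\mathbf C\mathbf x^0.$$

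**Standing properties.** The two hypotheses of JLS are the following.

- **Property A.** The mean influence matrix $\mathbf M$ has full rank, that is, $\mathbf M\succ0$.
- **Property B.** The robust intervention has no zero entries.

We presuppose neither existence nor uniqueness of the robust intervention. Property B may be read as referring to every solution of (1) or to some solution, and the proof covers both readings.

### 2.2 Uncertainty Set

Nature affects the loss only through the covariance matrix $\mathbf B_i$ of each row of $\mathbf G$. Her feasible sets are

$$\mathcal B_i=\{\mathbf B_i\succeq0 : (\mathbf B_i)_{jj}=v_{ij}^2\text{ for all }j\in N\},\qquad \mathcal B=\mathcal B_1+\dots+\mathcal B_n.$$

Appendix A verifies that, up to an additive constant, problem (1) is $\min_{\mathbf x}\max_{\mathbf B\in\mathcal B}f(\mathbf x,\mathbf B)$, where

$$f(\mathbf x,\mathbf B)=\frac12\langle\mathbf x,(\mathbf M+\mathbf B+\mathbf C)\mathbf x\rangle-\langle\psi^0+\psi,\mathbf x\rangle.\tag{2}$$

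The DM's problem is to minimize $F$, and Nature's dual problem is to maximize $\Phi$ over $\mathcal B$, where

$$F(\mathbf x)=\max_{\mathbf B\in\mathcal B}f(\mathbf x,\mathbf B),\qquad \Phi(\mathbf B)=\min_{\mathbf x\in\mathbb R^n}f(\mathbf x,\mathbf B).$$

Step 1 of the proof shows that this maximum is attained. The minimum is attained under Property A because $\mathbf M+\mathbf B+\mathbf C\succ0$. A pair $(\mathbf x^*,\mathbf B^*)$ is a *saddle point* if $f(\mathbf x^*,\mathbf B)\le f(\mathbf x^*,\mathbf B^*)\le f(\mathbf x,\mathbf B^*)$ for all $\mathbf x\in\mathbb R^n$ and $\mathbf B\in\mathcal B$.

## 3 Analysis

We state the theorem and outline its proof in Subsection 3.1, and we drop Property B in Subsection 3.2.

### 3.1 Main Theorem: Robust Intervention

For $\mathbf x\in\mathbb R^n$, let $\mathbf q_i(\mathbf x)=\big(s(x_1)v_{i1},\dots,s(x_n)v_{in}\big)^{\mathsf T}$, and define

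$$\mathbf B_{i,\mathrm{BR}}(\mathbf x)=\mathbf q_i(\mathbf x)\otimes\mathbf q_i(\mathbf x),\qquad \mathbf B_{\mathrm{BR}}(\mathbf x)=\sum_{i\in N}\mathbf B_{i,\mathrm{BR}}(\mathbf x).\tag{3}$$

Each $\mathbf B_{i,\mathrm{BR}}(\mathbf x)$ has rank one, unless row $i$ of $\mathbf G$ is deterministic, in which case it is zero.

**Theorem 1 (Jeong, Lim, and Shin, 2026).** *Suppose that Properties A and B hold.*

*(a) (Duality and robust intervention.) We have*

$$\min_{\mathbf x\in\mathbb R^n}\max_{\mathbf B\in\mathcal B}f(\mathbf x,\mathbf B)=\max_{\mathbf B\in\mathcal B}\min_{\mathbf x\in\mathbb R^n}f(\mathbf x,\mathbf B).\tag{4}$$

*The DM's problem has exactly one solution $\mathbf x^*$. Nature's problem has a solution $\mathbf B^*$ such that $(\mathbf x^*,\mathbf B^*)$ is a saddle point and*

$$(\mathbf M+\mathbf B^*+\mathbf C)\mathbf x^*=\psi^0+\psi.\tag{5}$$

*(b) (Rank-1 structure.) If $\mathbf x$ has no zero entries, then $\mathbf B_{i,\mathrm{BR}}(\mathbf x)$ is the only maximizer of $\langle\mathbf x,\mathbf B_i\mathbf x\rangle$ over $\mathcal B_i$, and $\mathbf B_{\mathrm{BR}}(\mathbf x)$ is the only maximizer of $f(\mathbf x,\cdot)$ over $\mathcal B$. Moreover, $\mathbf B^*=\mathbf B_{\mathrm{BR}}(\mathbf x^*)$ and*

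$$\mathbf x^*=\Big(\mathbf M+\mathbf C+\sum_{i\in N}\mathbf q_i(\mathbf x^*)\otimes\mathbf q_i(\mathbf x^*)\Big)^{-1}(\psi^0+\psi).\tag{6}$$

*(c) (Unique worst case.) $\mathbf B^*$ is the only solution of Nature's problem and her only best response to $\mathbf x^*$.*

**Proof sketch of Theorem 1.** The matrix $\mathbf B_{i,\mathrm{BR}}(\mathbf x)$ maximizes every term $x_jx_k(\mathbf B_i)_{jk}$ at once, which identifies Nature's best response. Take a minimizer $\mathbf x^*$ of $F$ with no zero entries, and set $\mathbf B^*=\mathbf B_{\mathrm{BR}}(\mathbf x^*)$. Since $F=f(\cdot,\mathbf B^*)$ near $\mathbf x^*$, the gradient of this quadratic vanishes at $\mathbf x^*$. Hence each of $\mathbf x^*$ and $\mathbf B^*$ is the unique best response to the other, and the remaining claims follow. Appendix B gives the full argument.

**Comparison with the original proof.** Table 1 lists what each proof needs. Ours allows $v_{ij}=0$, as happens for absent links. It uses Property A only through $\mathbf M+\mathbf C\succ0$.

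| Claim | Proof in JLS | Proof here |
|---|---|---|
| Duality and saddle point | Sion's theorem, with convexity and compactness of $\mathcal B$ | Vanishing gradient of one quadratic, then (B.4) |
| Uniqueness of $\mathbf x^*$ | Strict convexity of a pointwise maximum | Already contained in (B.4) |
| Nature's best response | Entrywise bound after rescaling to a correlation matrix, with $v_{ij}>0$ | Entrywise bound applied directly, with $v_{ij}\ge0$ |

Table 1: Ingredients of the Two Proofs

### 3.2 Corner Solutions

If $x_j^*=0$, there is no sign for Nature to copy. It turns out that she can replace the missing sign by a number in $[-1,1]$. Given a minimizer $\mathbf x^*$ of $F$, define

$$\alpha_i=\sum_{k\in N}v_{ik}|x_k^*|,\qquad w_j=\sum_{i\in N}v_{ij}\alpha_i,\qquad \mathbf r=\psi^0+\psi-(\mathbf M+\mathbf C)\mathbf x^*.$$

Set $t_j=s(x_j^*)$ if $x_j^*\ne0$. If $x_j^*=0$, set $t_j=r_j/w_j$ when $w_j>0$ and $t_j=0$ when $w_j=0$.

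**Proposition 1.** *Suppose that Property A holds. Then $F$ has a unique minimizer $\mathbf x^*$, every $t_j$ lies in $[-1,1]$, and Theorem 1(a) holds with $\mathbf B^*=\sum_{i\in N}\mathbf B_i^*$, where*

$$\mathbf B_i^*=\mathbf p_i\otimes\mathbf p_i+\operatorname{diag}\big((1-t_j^2)v_{ij}^2\big)_{j\in N},\qquad \mathbf p_i=(t_1v_{i1},\dots,t_nv_{in})^{\mathsf T}.\tag{7}$$

Under Property B, the diagonal term vanishes and (7) reduces to (3). Without Property B, the rank-1 form can fail. Take $n=2$, $\mathrm E[\mathbf G]=\mathbf I$, $\mathbf C=\mathbf 0$, $\mathbf z=(2,0)^{\mathsf T}$, $v_{11}=v_{12}=1$, and $v_{21}=v_{22}=0$. Then $\mathbf x^*=(1,0)^{\mathsf T}$. Nature chooses only the correlation $\rho$ in the first row, and $\Phi=-4/(4-\rho^2)$. Her unique optimum is $\rho=0$, so $\mathbf B_1^*=\mathbf I$ has rank two, in agreement with (7).

## 4 Conclusion

Under Properties A and B, the saddle point of the robust intervention game exists because Nature's best response does not react to small changes in the optimal intervention. One quadratic then delivers the first-order condition, duality, and uniqueness. Without Property B, fractional signs still give a saddle point, although the rank-1 structure may be lost.

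## A Decomposition

For completeness, we check the reduction of (1) to (2), which is due to JLS. Under any $\pi\in\Pi$, the covariance matrix $\mathbf B_i$ of row $i$ lies in $\mathcal B_i$, and

$$\mathrm E_\pi\big[((\mathbf G\mathbf x)_i-z_i)^2\big]=(\langle\mathbf m_i,\mathbf x\rangle-z_i)^2+\langle\mathbf x,\mathbf B_i\mathbf x\rangle.$$

Summing over $i$ and adding the cost shows that the objective in (1) equals $f(\mathbf x,\sum_i\mathbf B_i)+\frac12\big(\|\mathbf z\|^2+\langle\mathbf x^0,\mathbf C\mathbf x^0\rangle\big)$. Conversely, any matrices $\mathbf B_i\in\mathcal B_i$ arise from some $\pi\in\Pi$: take independent, possibly degenerate, Gaussian rows with means $\mathbf m_i$ and covariances $\mathbf B_i$.

## B Proofs

**Proof of Theorem 1.**

*Step 1: Nature's best response.* Fix $\mathbf x\in\mathbb R^n$ and $i\in N$. The matrix $\mathbf B_{i,\mathrm{BR}}(\mathbf x)$ is positive semi-definite with diagonal entries $v_{ij}^2$, so it lies in $\mathcal B_i$. Every $\mathbf B_i\in\mathcal B_i$ satisfies $|(\mathbf B_i)_{jk}|\le v_{ij}v_{ik}$ by the Cauchy–Schwarz inequality. Hence, for all $j,k$,

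$$x_jx_k(\mathbf B_i)_{jk}\ \le\ |x_jx_k|\,v_{ij}v_{ik}\ =\ x_jx_k\big(\mathbf B_{i,\mathrm{BR}}(\mathbf x)\big)_{jk}.\tag{B.1}$$

Summing over $j,k$ shows that $\mathbf B_{i,\mathrm{BR}}(\mathbf x)$ maximizes $\langle\mathbf x,\mathbf B_i\mathbf x\rangle$. If $\mathbf x$ has no zero entries, then (B.1) is strict wherever the two matrices differ, so the maximizer is unique. Summing over $i$ gives the same two conclusions for $\mathbf B_{\mathrm{BR}}(\mathbf x)$ as a maximizer of $f(\mathbf x,\cdot)$ over $\mathcal B$.

*Step 2: The DM's best response.* By Step 1,

$$F(\mathbf x)=f(\mathbf x,\mathbf B_{\mathrm{BR}}(\mathbf x))=f(\mathbf x,\mathbf 0)+\frac12\sum_{i\in N}\Big(\sum_{j\in N}v_{ij}|x_j|\Big)^2.\tag{B.2}$$

This function is continuous, and it tends to infinity with $\|\mathbf x\|$ because $\mathbf M+\mathbf C\succ0$. It therefore attains its minimum. By Property B, choose a minimizer $\mathbf x^*$ with no zero entries, and put $\mathbf B^*=\mathbf B_{\mathrm{BR}}(\mathbf x^*)$.

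Every $\mathbf x$ near $\mathbf x^*$ has the same signs as $\mathbf x^*$, so $F(\mathbf x)=f(\mathbf x,\mathbf B^*)$ for such $\mathbf x$. Thus $\mathbf x^*$ is a local minimizer of $f(\cdot,\mathbf B^*)$, and the gradient vanishes there. This is (5). Since $\mathbf M+\mathbf B^*+\mathbf C\succ0$, equation (5) gives both (6) and

$$f(\mathbf x,\mathbf B^*)-f(\mathbf x^*,\mathbf B^*)=\frac12\big\langle\mathbf x-\mathbf x^*,(\mathbf M+\mathbf B^*+\mathbf C)(\mathbf x-\mathbf x^*)\big\rangle>0\quad\text{for all }\mathbf x\ne\mathbf x^*.\tag{B.3}$$

*Step 3: Duality and uniqueness.* By Step 1 and (B.3),

$$\begin{aligned}F(\mathbf x)&\ge f(\mathbf x,\mathbf B^*)>f(\mathbf x^*,\mathbf B^*)=F(\mathbf x^*)&&\text{for all }\mathbf x\ne\mathbf x^*,\\ \Phi(\mathbf B)&\le f(\mathbf x^*,\mathbf B)<f(\mathbf x^*,\mathbf B^*)=\Phi(\mathbf B^*)&&\text{for all }\mathbf B\in\mathcal B\setminus\{\mathbf B^*\}.\end{aligned}\tag{B.4}$$

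The middle inequalities show that $(\mathbf x^*,\mathbf B^*)$ is a saddle point. The first line shows that $\mathbf x^*$ is the only minimizer of $F$, and the second that $\mathbf B^*$ is the only maximizer of $\Phi$. Both optimal values equal $f(\mathbf x^*,\mathbf B^*)$, which is (4). Together with Steps 1 and 2, this proves (a), (b), and (c). ∎

**Proof of Proposition 1.** Step 1 above, formula (B.2), and the existence of a minimizer $\mathbf x^*$ do not use Property B.

*Step 1: Fractional signs.* Fix $j$, let $\mathbf e_j$ be the $j$th unit vector, and write $\delta=|x_j^*+\varepsilon|-|x_j^*|$, so that $|\delta|\le|\varepsilon|$. By (B.2),

$$0\le F(\mathbf x^*+\varepsilon\mathbf e_j)-F(\mathbf x^*)=\delta w_j-\varepsilon r_j+O(\varepsilon^2).$$

Divide by $|\varepsilon|$ and let $\varepsilon\to0$ from each side. If $x_j^*\ne0$, then $\delta=s(x_j^*)\varepsilon$ for small $\varepsilon$, so $r_j=s(x_j^*)w_j$. If $x_j^*=0$, then $\delta=|\varepsilon|$, so $|r_j|\le w_j$. In both cases, $|t_j|\le1$ and $r_j=t_jw_j$.

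*Step 2: Verification.* The matrix $\mathbf B_i^*$ in (7) is positive semi-definite with diagonal entries $v_{ij}^2$, so it lies in $\mathcal B_i$. For every $k$, we have $t_kx_k^*=|x_k^*|$ and $(1-t_k^2)x_k^*=0$. Hence $\langle\mathbf p_i,\mathbf x^*\rangle=\alpha_i$ and $\mathbf B_i^*\mathbf x^*=\alpha_i\mathbf p_i$. Summing over $i$ gives

$$(\mathbf B^*\mathbf x^*)_j=t_jw_j=r_j\quad\text{for all }j,\qquad \langle\mathbf x^*,\mathbf B^*\mathbf x^*\rangle=\sum_{i\in N}\alpha_i^2.$$

The first identity is (5), which implies (B.3). By (B.2), the second says that $f(\mathbf x^*,\mathbf B^*)=F(\mathbf x^*)$. Therefore (B.4) holds with $\le$ in place of $<$ in its second line, and every claim of Theorem 1(a) follows as before. ∎
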